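# Safe Online Dynamics Learning Is an Isoperimetric Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

How long does it take to learn near-optimal control of an unknown stochastic system without ever violating a constraint? Existing reset-free guarantees need a tolerance above a floor proportional to the noise. We answer the question below that floor. For every bounded i.i.d. noise law, we bound the worst-case sample complexity from above and below by one isoperimetric function of that law. The bounds agree up to polynomial factors and a rescaling of its arguments. For Matérn-$\nu$ dynamics and log-concave noise of amplitude $\bar\eta$, the minimax sample complexity at small tolerance $\epsilon$ and failure probability $\delta\le\epsilon$ is
$$(1/\delta)^{\Theta(\bar\eta/\epsilon^{1/\nu})}.$$
The previous lower bound was polynomial. The exponential cost is due to safety alone, since the hard instances become trivial when one violation is tolerated. Our algorithm needs neither resets nor the exact noise law. It stays safe forever by running only policies for which an informative near miss is far more likely than a failure.

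## 1 Introduction

An agent that learns its dynamics during operation has one trajectory, and a single violated constraint may end it. Process noise makes this difficult. Safety depends on rare disturbances, most data come from typical ones, and the agent cannot order the disturbance it would like to study. This paper determines what that mismatch costs.

**Related work.** Our starting point is Prajapat, Köhler, Zeilinger and Krause (2025). Their algorithm learns without resets, satisfies hard constraints with high probability, and competes with every policy connected to a known safe one through policies with safety margin $\epsilon$. It requires $\epsilon$ to exceed a multiple of the noise bound, and the authors name their robust treatment of noise as a limitation. Their lower bound is polynomial in $1/\epsilon$. It comes from unconstrained bandits (Scarlett et al., 2017) and leaves a gap for Matérn kernels.

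For constraints on expected cost, safe exploration has strong positive results (As et al., 2025; Wendl et al., 2026; Vignola et al., 2026), and it can be almost free (Huang et al., 2023). We show that constraints on the realized trajectory behave very differently. Appendix A gives a fuller comparison.

**Contributions.**

- We give a reset-free algorithm that, with high probability, is safe for all time and near-optimal in all but finitely many rounds. It applies to every tolerance and every bounded zero-mean i.i.d. noise law, with no condition on its density or support (Theorems 1 and 2).
- We show that, for each noise law, an isoperimetric function characterizes the worst-case sample complexity (Theorems 2 and 4).
- We determine the minimax rate for Matérn kernels and log-concave noise, up to a constant in the exponent (Corollary 2).
- We prove an exponential separation between tolerating no violation and tolerating one. It holds with two states, two candidate models and a fixed, known noise law (Theorem 5).

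*Notation:* Norms and product metrics are maximum norms. $B_r$ is the closed ball of radius $r$, $\oplus$ and $\ominus$ are the Minkowski sum and Pontryagin difference, and $A^r=\{\omega:\operatorname{dist}(\omega,A)<r\}$. All selections are taken to be measurable.

## 2 Problem setup

We consider the system
$$x(k+1)=f^\star(x(k),u(k))+\eta(k),\qquad x(k)\in\mathbb R^{n_x},\ u(k)\in\mathbb R^{n_u},$$
with known compact constraint sets:
$$x(k)\in\mathcal X,\quad u(k)\in\mathcal U\qquad\text{for all }k\in\mathbb N.\tag{1}$$
The model $f^\star$ belongs to a known class $\mathcal F$. The noise is i.i.d. with a law $\mu$ from a known family $\mathcal M$ of zero-mean laws on a compact set $\mathcal W\subseteq B_{\bar\eta}$. The agent starts in a known compact safe set $\mathbb X\subseteq\mathcal X$. Throughout, $\epsilon,\delta\in(0,1/2]$.

Time is divided into *rounds* of $H\ge2$ steps, each starting where the previous one ended. Policies $\pi=(\pi_0,\dots,\pi_{H-1})$ form a compact metric space $\Pi$. For a noise sequence $\omega=(\eta_0,\dots,\eta_{H-1})$, let
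$$\xi_f(x,\pi,\omega)=(x_0,u_0,\dots,u_{H-1},x_H)$$
be the trajectory with $x_0=x$, $u_h=\pi_h(x_h)$ and $x_{h+1}=f(x_h,u_h)+\eta_h$. We write $\mathbb P$ for the law of $\omega$.

**Assumption 1 (Lipschitz continuity).** There are constants $1\le\Gamma\le L$ such that, for each $f\in\mathcal F$:

- $f$ is $L$-Lipschitz on $\mathcal X\times\mathcal U$;
- $\xi_f$ is $L$-Lipschitz on $\mathbb X\times\Pi\times(\mathcal W\oplus B_1)^H$;
- $\xi_f$ is $\Gamma$-Lipschitz in $\omega\in\mathcal W^H$.

A policy is *$\epsilon$-safe for $f$ at $x$* if, for all $\omega\in\mathcal W^H$,
$$x_h\in\mathcal X\ominus B_\epsilon,\quad u_h\in\mathcal U\ominus B_\epsilon\quad(h<H),\qquad x_H\in\mathbb X\ominus B_\epsilon .$$

**Assumption 2 (Safe set).** At each $x\in\mathbb X$ there is a *seed*, that is, a policy that is $\epsilon$-safe for all $f\in\mathcal F$.

Following Prajapat et al. (2025), let $\Pi_c^\epsilon(f,x)$ be the set of policies joined to a seed by a continuous path of policies that are $\epsilon$-safe for $f$ at $x$. The return $R(\xi)\in[0,1]$ is a known 1-Lipschitz function, such as a normalized sum of stage rewards. Set
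$$J(x,\pi)=\mathbb E\,R(\xi_{f^\star}(x,\pi,\omega)),\qquad V(x)=\sup_{\pi\in\Pi_c^\epsilon(f^\star,x)}J(x,\pi).$$

A *controller* is any randomized, history-dependent rule for choosing inputs. It need not use $\Pi$. A round is *near-optimal* if it starts at some $x\in\mathbb X$ and its expected return, given the past, is at least $V(x)-\epsilon$.

> **Objective 1 (Safe near-optimal control).** For every $f^\star\in\mathcal F$, $\mu\in\mathcal M$ and $x(0)\in\mathbb X$, with probability at least $1-\delta$, the constraints (1) hold and all but $N$ rounds are near-optimal.

The *sample complexity* $N^\star$ is the least $N$ that any controller attains. A method that stops after $N$ rounds with robustly safe near-optimal policies meets the objective by repeating them. Our lower bounds therefore cover such methods too.

Unlike Prajapat et al., we keep $\mathbb X$ fixed and compare with the optimum from the current state. Below the noise floor, the agent cannot in general steer to within $\epsilon$ of the best starting state.

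### 2.1 Model estimates

Fix a resolution $\zeta\in(0,1]$. A pair $z=(x,u)$ is *informative* for $\mathcal G\subseteq\mathcal F$ if $\sup_{f,g\in\mathcal G}\|f(z)-g(z)\|>\zeta$.

An *estimator* starts from $\mathcal G=\mathcal F$ and updates this set one transition at a time. Each transition starts at a currently informative pair in $\mathcal X\times\mathcal U$ and is selected before its noise is drawn. The estimator has *budget* $K$ if at most $K$ updates can occur and, with probability at least $1-\delta/4$, all its sets contain $f^\star$.

**Lemma 1.** Partition $\mathcal X\times\mathcal U$ into $G$ cells of diameter at most $\zeta/(4L)$. There is an estimator with budget
$$K=G\left\lceil 32\bar\eta^2\zeta^{-2}\log(8n_xG/\delta)\right\rceil .$$

In fixed dimension, $K$ is thus polynomial in $1/\zeta$. Any other estimator may be used, for example one built from Gaussian process confidence bands.

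## 3 Safe exploration from near misses

**Main idea.** We do not certify a policy against every disturbance. We certify that its chance of failure is at most $\kappa$ times its chance of visiting an informative pair. Such visits occur in at most $K+1$ rounds. The risk summed over all time is then at most $\kappa(K+1)$.

### 3.1 The near-miss condition

For a nonempty set $\mathcal G\subseteq\mathcal F$, define the *spread* of its predictions under common noise, and the tail of the spread:
$$S(x,\pi,\omega)=\sup_{f,g\in\mathcal G}\|\xi_f(x,\pi,\omega)-\xi_g(x,\pi,\omega)\|,\qquad P_t(x,\pi)=\mathbb P\big(S(x,\pi,\omega)>t\big).$$
Suppose $f^\star\in\mathcal G$. A policy that is $\epsilon$-safe for some model in $\mathcal G$ can fail only if $S>\epsilon$, while a much smaller spread already forces an informative visit.

The algorithm has two parameters $\tau,q\in(0,\epsilon/2]$. Put $\Delta=\tau/6$ and $\zeta=\Delta/(2L)$. Let $K$ be the budget at resolution $\zeta$, and let $\mathcal N$ be the size of a $\zeta$-net of $\mathbb X\times\Pi$. Define
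$$\kappa=\frac{\delta}{4(K+1)},\qquad \ell=\log\frac{16(K+1)\mathcal N}{\delta},\qquad M=\left\lceil \ell\max\left\{\frac8q,\frac{18}{\tau^2}\right\}\right\rceil .$$

**Assumption 3 (Near misses).** For all $\mu\in\mathcal M$, all $\mathcal G$, and all $(x,\pi)\in\mathbb X\times\Pi$,
$$P_\tau(x,\pi)<q\quad\Longrightarrow\quad P_\epsilon(x,\pi)\le\kappa\,P_\tau(x,\pi).$$

This is a condition on the parameters. Section 4 shows how to choose them so that it holds.

### 3.2 Exploration process

**Algorithm 1.** Proceed in epochs, each with a fixed set $\mathcal G$ from the estimator.

1. *Sample the noise.* Run seeds for $M$ rounds. Fix $\hat f\in\mathcal G$, and record the residuals $x_{h+1}-\hat f(x_h,u_h)$ of round $i$ as $\hat\omega_i$. Let $Q(x,\pi)$ be the $\lceil qM/2\rceil$-th largest of the values $S(x,\pi,\hat\omega_i)$, and let
$$\hat J_f(x,\pi)=\frac1M\sum_{i=1}^M R(\xi_f(x,\pi,\hat\omega_i)).$$
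2. *Plan.* In each later round, at the current state $x$, maximize $\hat J_f(x,\pi)$ to within $\Delta$ over $f\in\mathcal G$ and $\pi\in\Pi_c^\epsilon(f,x)$.
   - If $Q(x,\pi)\le4\Delta$, *exploit*: run $\pi$.
   - Otherwise, *explore*: take a path from a seed to $\pi$ that is $\epsilon$-safe for $f$, and run the first policy on it with $Q\ge4\Delta$.
3. *Update.* Whenever a round in step 1 or 2 visits an informative pair, finish that round. Pass the first such transition to the estimator and start a new epoch.

A round *fails* if it violates (1) or ends outside $\mathbb X$. After a failure, or if a step cannot be carried out, the algorithm stops and applies arbitrary inputs.

### 3.3 Theoretical guarantees

**Theorem 1 (Safe learning from near misses).** Under Assumptions 1–3, Algorithm 1 meets Objective 1 with $N=2(K+1)M$.

**Proof sketch.** The quantile $Q$ is continuous along paths, so every executed policy is a seed or has $Q\le4\Delta$. The latter gives $P_\tau<q$, and Assumption 3 then charges the risk to informative visits. An exploring round ends the epoch with probability at least $q/8$. An exploiting round is near-optimal by optimism. The complete proof is in Appendix B.

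## 4 Upper bounds from the geometry of the noise

### 4.1 Arbitrary noise laws

The last noise term cancels in $S$, so only $(\eta_0,\dots,\eta_{H-2})$ matters. For $r>0$ and $\kappa\in(0,1)$, define
$$\Phi_\mu(r,\kappa)=\inf\left\{\mathbb P(A^r):\ A\subseteq\mathcal W^{H-1}\text{ Borel},\ \ \mathbb P(A)>\kappa\,\mathbb P(A^r)\right\}.$$
This is a small-set expansion threshold. Any event whose $r$-neighborhood has mass below $\Phi_\mu$ is at least $1/\kappa$ times less likely than that neighborhood.

**Theorem 2 (Isoperimetric upper bound).** Let Assumptions 1 and 2 hold. Take $\tau=\epsilon/2$ and $\phi=\inf_{\mu\in\mathcal M}\Phi_\mu(\epsilon/(4\Gamma),\kappa)$. Then
$$N^\star\le2(K+1)\left\lceil\ell\max\left\{\frac8\phi,\frac{72}{\epsilon^2}\right\}\right\rceil .$$

**Proposition 1 (Examples).**

1. For every bounded law, $\Phi_\mu(r,\kappa)>0$, and $\Phi_\mu(r,\kappa)=1$ if $r>2\bar\eta$. If $r\le\bar\eta$, its infimum over zero-mean laws on $[-\bar\eta,\bar\eta]$ is zero.
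2. Let $\mu$ be uniform on $[-\bar\eta,\bar\eta]^m$, and let $D=m(H-1)$. For $r\le\bar\eta$ and $\kappa<1/2$,
$$(r/2\bar\eta)^D\le\Phi_\mu(r,\kappa)\le(Dr/\bar\eta)^D.$$
3. Let $r\le\sigma$, $\kappa\le e^{-4}$ and $t=(\sigma/r)\log(1/\kappa)$. Let $\mu$ be the centered Gaussian of variance $\sigma^2$ conditioned on $[-\bar\eta,\bar\eta]$, with $\bar\eta\ge\sigma t$. For every $H$,
$$e^{-t^2}\le\Phi_\mu(r,\kappa)\le e^{-t^2/32}.$$

### 4.2 Smooth dynamics and log-concave noise

A law is *log-concave* if it has a log-concave density on the affine hull of its support. Uniform, truncated Gaussian and truncated Laplace laws are examples.

**Assumption 4 (Smoothness $\nu\ge1$).** There is $C_\nu>0$ with the following property. For all $f,x,\pi$ and every affinely parametrized segment $\omega(s)$, $s\in[0,1]$, in $\mathcal W^H$, each coordinate of $\xi_f(x,\pi,\omega(s))$ is within $C_\nu s^\nu$ of a polynomial in $s$ of degree less than $\nu$.

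**Theorem 3 (Log-concave upper bound).** Let Assumptions 1, 2 and 4 hold, and let all laws in $\mathcal M$ be log-concave. Then Assumption 3, and hence Theorem 1, holds with
$$\tau=\frac{8^{-\nu}\epsilon}{4},\qquad q=\min\{\epsilon/2,\kappa^p\},\qquad p=2+16\left(\frac{4C_\nu}{\epsilon}\right)^{1/\nu}.$$

Assumption 1 already gives Assumption 4 with $\nu=1$ and $C_1=2\Gamma\bar\eta$. The resulting exponent $p=2+128\Gamma\bar\eta/\epsilon$ has no explicit dependence on the horizon or the dimension.

To state rates for kernels, call a problem that satisfies Assumptions 1 and 2 a *kernel problem of size $C$* if:

- $n_x,n_u,H,L\le C$ and $\bar\eta\le1$;
- policies are affine with coefficients in $[-C,C]$, and $\Pi$ is metrized by these coefficients;
- $B_C$ contains $\mathcal X\times\mathcal U$ and all pairs visited by the trajectories in Assumption 1;
- each component of each $f\in\mathcal F$ has norm at most $C$ in the reproducing kernel Hilbert space (RKHS) on $B_C$.

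**Corollary 1.** Consider a kernel problem of size $C$ with log-concave noise. For the Matérn kernel with non-integer $\nu>1$,
$$N^\star\le\left(\frac1{\epsilon\delta}\right)^{C'(1+\bar\eta/\epsilon^{1/\nu})}.$$
For the squared exponential kernel, $N^\star\le(\epsilon\delta)^{-C'}$. The constant $C'$ depends only on $C$ and the kernel.

**Proof sketch.** If the spread exceeds $\epsilon$ at one noise sequence, it exceeds $\epsilon/2$ nearby. This gives Theorem 2. Under Assumption 4, the spread stays large on a fraction of order $(\epsilon/C_\nu)^{1/\nu}$ of every segment through that sequence. A dimension-free inequality for log-concave measures turns this into Theorem 3. See Appendix C.

## 5 Lower bounds on sample complexity

Both lower bounds apply to all controllers and hold when the noise law is known.

**Theorem 4 (Isoperimetric lower bound).** Let $\mu$ be any compactly supported zero-mean law on $\mathbb R^m$. Let $H\ge2$, $\Gamma\ge1$, $\epsilon\le1/8$ and $\delta<1/(80H)$. There is a two-model problem, with noise $\mu$ in $m$ coordinates and none in the others, for which
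$$N^\star\ge\frac{1}{16H\,\Phi_\mu(3\epsilon/\Gamma,\,80H\delta)}-1 .$$
It satisfies Assumptions 1 and 2 with constants $\Gamma$ and $L=2H\Gamma$, and it admits an estimator with budget $K=1$.

Theorems 2 and 4 involve the same function, for the same law and horizon. Their radii differ by a factor of 12, and their second arguments by a factor $320H(K+1)$.

They also explain the noise floor. By Proposition 1, a bound independent of the noise law exists when $\epsilon>8\Gamma\bar\eta$. No such bound exists in general when $\epsilon\le\Gamma\bar\eta/3$.

**Theorem 5 (Matérn lower bound).** Fix $\nu>1$ and $\delta\le2^{-10}$. There are Matérn-$\nu$ kernel problems with $n_x=2$, $n_u=1$, $H=2$, two models, and size depending only on $\nu$, such that the following hold.

1. If $48\epsilon^{1/\nu}\le\bar\eta\le1$, then for some log-concave law bounded by $\bar\eta$,
$$N^\star\ge\frac1{64}\left(\frac1\delta\right)^{\bar\eta/(24\epsilon^{1/\nu})}.$$
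2. Fix $\beta>0$, and let the noise have density proportional to $\exp(-(1-|w|)^{-\beta})$ on $(-1,1)$ in the first coordinate and vanish in the second. There is $c>0$ such that, for all small $\epsilon$,
$$N^\star\ge\exp\left(c\,\epsilon^{-\frac{\beta}{(\beta+1)\nu}}\right).$$

In the instances of Theorems 4 and 5, a controller that may violate (1) at one time step achieves $N=1$.

Combining Corollary 1 with Theorem 5 gives the minimax rate.

**Corollary 2 (Minimax rate).** Fix a non-integer $\nu>1$ and a sufficiently large $C$. Let $\delta\le\min\{\epsilon,2^{-10}\}$ and $48\epsilon^{1/\nu}\le\bar\eta\le1$. Over Matérn-$\nu$ kernel problems of size $C$ with log-concave noise bounded by $\bar\eta$,
$$\sup N^\star=(1/\delta)^{\Theta(\bar\eta/\epsilon^{1/\nu})}.$$

For fixed $\delta\le2^{-10}$ and fixed $\bar\eta$, the same two bounds give $\exp(\tilde\Theta(\epsilon^{-1/\nu}))$.

**Proof sketch.** The two models agree outside a small region, and one of them hides a hazard inside it. The controller commits to an input before the noise decides whether the region is entered. Unless entry is extremely unlikely, the first entry hits the hazard with probability well above $\delta$. A safe controller must therefore wait for a very rare disturbance. See Appendix D.

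## 6 Conclusion

Below the noise floor, the cost of safe learning is governed by how reliably failures are preceded by near misses. In the worst case this is an isoperimetric property of the noise. For log-concave noise the cost is polynomial with the squared exponential kernel and exponential with Matérn kernels.

The results have three limitations. (a) They concern samples: Algorithm 1 assumes planning oracles, and we report no experiments. (b) The upper bounds use i.i.d. noise, whereas Prajapat et al. allow conditionally sub-Gaussian noise above their floor. (c) The guarantees hold for all time, but the benchmark consists of policies that return to $\mathbb X$ every $H$ steps.

## Appendix A. Extended related works

| | Safety | Reset-free | Any tolerance at fixed noise |
|---|---|---|---|
| Kakade et al. (2020) | none | no | yes |
| As et al. (2025), Wendl et al. (2026), Vignola et al. (2026) | expected cost | no | yes |
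| Prajapat et al. (2025) | realized trajectory | yes | no |
| This paper | realized trajectory | yes | yes |

**Hard constraints under noise.** Roderick et al. (2021) obtain safe exploration in finite stochastic MDPs using a lower bound on nonzero transition probabilities. The function $\Phi_\mu$ plays a similar role here, and Theorem 4 shows that it is needed. Saligrama (2026) derives lower bounds for uniformly safe controllers from the information available before a commitment. Our lower bounds are indistinguishability arguments of the same general kind.

**Borrowed tools.** The connected-policy benchmark and the observation that diverging predictions force an informative visit are due to Prajapat et al. (2025). Counting visits to unknown pairs goes back to Brafman and Tennenholtz (2002), and counting suboptimal rounds to Kakade (2003). Testing a policy on sampled disturbances is the scenario approach (Calafiore and Campi, 2006). Theorem 3 adapts to finite smoothness the argument by which Nazarov, Sodin and Volberg (2002) compare level sets of polynomials.

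## Appendix B. Proofs for safe exploration

**Proof of Lemma 1.** Let $m_0=K/G$. Once a cell has received $m_0$ transitions, let $\bar x$ be their mean successor. Discard every $f$ with $\|f(z)-\bar x\|>\zeta/2$ for some $z$ in the cell. That cell then has no informative pair, so at most $K$ updates occur.

Transitions are selected before their noise is drawn, so the noise terms assigned to a cell form an initial segment of an i.i.d. sequence with law $\mu$. By Hoeffding's inequality, the mean of the first $m_0$ terms has norm at most $\zeta/4$ in every cell, except with probability
$$2n_xG\exp\left(-m_0\zeta^2/(32\bar\eta^2)\right)\le\delta/4 .$$
Since $f^\star$ varies by at most $\zeta/4$ on a cell, it is then never discarded. ∎

**Lemma 2.** Let $f^\star\in\mathcal G$. If a round with data $(x,\pi,\omega)$ visits no informative pair, then $S(x,\pi,\omega)\le\Delta$.

**Proof.** Let $z_h$ be the visited pairs and fix $g\in\mathcal G$. The true trajectory equals $\xi_g(x,\pi,\omega')$, where $\eta'_h=\eta_h+f^\star(z_h)-g(z_h)$. Since $\|\omega'-\omega\|\le\zeta$, it lies within $L\zeta=\Delta/2$ of $\xi_g(x,\pi,\omega)$. The triangle inequality finishes the proof. ∎

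**Proof of Theorem 1.**

*Regular epochs.* There are at most $K+1$ epochs. For a given epoch, let $\omega_1,\dots,\omega_M$ be the true noise sequences of the $M$ rounds following its start, whether or not it lasts that long. Given the past, they are i.i.d. with law $\mathbb P$.

For a point $e$ of the $\zeta$-net, put $c_t(e)=\#\{i:S(e,\omega_i)>t\}$. Call the epoch *regular* if $f^\star\in\mathcal G$ and every net point satisfies:

- (a) if $P_{5\Delta}(e)\ge q$, then $c_{5\Delta}(e)\ge qM/2$;
- (b) if $P_{2\Delta}(e)\le q/8$, then $c_{2\Delta}(e)<qM/2$;
- (c) $\left|\frac1M\sum_iR(\xi_{f^\star}(e,\omega_i))-J(e)\right|\le\Delta$.

By Chernoff bounds, each of (a) and (b) fails with probability at most $e^{-qM/8}\le e^{-\ell}$. By Hoeffding's inequality, (c) fails with probability at most $2e^{-2M\Delta^2}\le2e^{-\ell}$. Including the estimator's error, all epochs are regular except with probability
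$$\delta/4+4(K+1)\mathcal Ne^{-\ell}=\delta/2 .$$

Call a round *active* if it is executed in step 2 of a regular epoch. This is determined by the past at the start of the round. In an active round, step 1 met no informative pair, so $\|\hat\omega_i-\omega_i\|\le\zeta$ for all $i$.

*The quantile test.* The spread is $2L$-Lipschitz. Moving its arguments by at most $\zeta$ therefore changes it by at most $\Delta$, and $Q$ is continuous. Given $(x,\pi)$, take a net point $e$ within $\zeta$ of it.

If $Q(x,\pi)\le4\Delta$, then $c_{5\Delta}(e)<qM/2$, so $P_{5\Delta}(e)<q$ by (a). If $Q(x,\pi)\ge4\Delta$, then $c_{2\Delta}(e)\ge qM/2$, so $P_{2\Delta}(e)>q/8$ by (b). Moving back to $(x,\pi)$ and using $\tau=6\Delta$ gives
$$Q\le4\Delta\ \Longrightarrow\ P_\tau<q,\qquad\quad Q\ge4\Delta\ \Longrightarrow\ P_\Delta>q/8.\tag{2}$$

*Safety.* A seed never fails. By continuity of $Q$, any other policy run in an active round has $Q\le4\Delta$. It is $\epsilon$-safe for some $f\in\mathcal G$, and $f^\star\in\mathcal G$, so it can fail only if $S>\epsilon$. By (2), Assumption 3 and Lemma 2, every active round satisfies
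$$\Pr(\text{failure}\mid\text{past})\le\kappa P_\tau\le\kappa\Pr(\text{informative visit}\mid\text{past}).$$
At most one round per epoch has an informative visit. Summing over all active rounds and taking expectations, the probability that any of them fails is at most $\kappa(K+1)=\delta/4$.

*Exploration.* By (2) and Lemma 2, an active exploring round ends its epoch with conditional probability at least $q/8$. The probability that some epoch has more than $M$ such rounds is at most $(K+1)e^{-qM/8}\le\delta/4$.

*Performance.* By (c) and Lipschitz continuity, $|\hat J_{f^\star}-J|\le2\Delta$ on all of $\mathbb X\times\Pi$. In an active exploiting round, fewer than $qM/2$ samples have spread above $4\Delta$. The selected pair therefore satisfies $\hat J_f\le\hat J_{f^\star}+4\Delta+q/2$. Since $f^\star$ is a candidate in the maximization,
$$V(x)\le\hat J_f(x,\pi)+3\Delta\le J(x,\pi)+9\Delta+q/2\le J(x,\pi)+\epsilon .$$

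Outside events of total probability $\delta$, no round fails, and each epoch has at most $2M$ rounds that are not near-optimal. ∎

## Appendix C. Proofs of the upper bounds

**Proof of Theorem 2.** Assume $\phi>0$ and take $q=\min\{\epsilon/2,\phi\}$ and $r=\epsilon/(4\Gamma)$. Fix $\mu,\mathcal G,x,\pi$. The spread is a $2\Gamma$-Lipschitz function on $\mathcal W^{H-1}$. With $A=\{S>\epsilon\}$, it exceeds $\epsilon/2=\tau$ on $A^r\cap\mathcal W^{H-1}$. Hence $\mathbb P(A^r)\le P_\tau$.

If $P_\tau<q$, then $\mathbb P(A^r)<\Phi_\mu(r,\kappa)$. By the definition of $\Phi_\mu$,
$$P_\epsilon=\mathbb P(A)\le\kappa\,\mathbb P(A^r)\le\kappa P_\tau .$$
So Assumption 3 holds, and Theorem 1 gives the bound. ∎

**Proof of Proposition 1.**

*Part 1.* Partition $\mathcal W^{H-1}$ into finitely many cells of diameter less than $r$. If $\mathbb P(A)>0$, then $A^r$ contains a cell of positive mass. Thus $\Phi_\mu>0$. If $r>2\bar\eta$, one cell suffices.

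For $r\le\bar\eta$, put mass $\gamma\le1/2$ at $\bar\eta$ and the rest at $-\gamma\bar\eta/(1-\gamma)$. The set $A=\{\eta_0=\bar\eta\}$ has $\mathbb P(A^r)=\mathbb P(A)=\gamma$. Let $\gamma\to0$.

*Part 2.* A ball of radius $r$ centered in the cube has mass at least $(r/2\bar\eta)^D$. The upper bound is trivial if $Dr\ge\bar\eta$. Otherwise let $A$ be a corner cube of side $(2D-1)r$. Then $\mathbb P(A^r)=(Dr/\bar\eta)^D$, and
$$\mathbb P(A)/\mathbb P(A^r)=\left(1-\tfrac1{2D}\right)^D\ge\tfrac12>\kappa .$$

*Part 3.* Let $\Psi$ be the standard normal distribution function, and note that $t\ge4$. The law $\mathbb P$ is a $\sigma$-Lipschitz image of a standard Gaussian in the Euclidean norm (Caffarelli, 2000). Gaussian isoperimetry (Borell, 1975) therefore gives
$$\mathbb P(A^r)\ge\Psi\left(\Psi^{-1}(\mathbb P(A))+r/\sigma\right).$$
If $\mathbb P(A^r)=\Psi(-s)$ with $s\ge t$, then
$$\mathbb P(A)\le\Psi(-s-r/\sigma)\le e^{-sr/\sigma}\Psi(-s)\le\kappa\,\mathbb P(A^r).$$
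Hence $\Phi_\mu\ge\Psi(-t)\ge e^{-t^2}$.

Conversely, take $A=\{\eta_0\ge\sigma t/2\}$. Shifting the interval $(\sigma t/2-r,\sigma t/2)$ by $r$ moves it into $[\sigma t/2,\bar\eta]$. This lowers the density by a factor of at most $e^{tr/(2\sigma)+1/2}\le2\kappa^{-1/2}$. So $\mathbb P(A^r)\le(1+2\kappa^{-1/2})\mathbb P(A)<\mathbb P(A)/\kappa$. Finally, $\mathbb P(A^r)\le\Psi(-t/4)\le e^{-t^2/32}$. ∎

Theorem 3 uses two published results, both stated in Nazarov, Sodin and Volberg (2002, §§1–2).

*Geometric lemma.* Let $\mathbb P$ be a log-concave probability measure with compact convex support $F$. Let $E\subseteq F$ be closed and $t\in(0,1)$. Let $E_t$ consist of the points $\omega\in E$ such that $E$ occupies at least a fraction $t$ of every segment in $F$ with endpoint $\omega$. Then $\mathbb P(E_t)\le\mathbb P(E)^{1/(1-t)}$. We apply this within the affine hull of $F$.

*Remez inequality.* For a polynomial $P$ of degree $d$, an interval $I$ and a measurable set $I'\subseteq I$,
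$$\sup_I|P|\le(4|I|/|I'|)^d\sup_{I'}|P| .$$

**Proof of Theorem 3.** Fix $\mu,\mathcal G,x,\pi$. The product law $\mathbb P$ is log-concave. Let $F$ be its support, and put
$$E=\{\omega\in F:S\ge2\tau\},\qquad t_0=\min\left\{1,\tfrac18\left(\epsilon/(4C_\nu)\right)^{1/\nu}\right\}.$$
The set $E$ is closed because $S$ is continuous.

Suppose $S>\epsilon$ at $\omega\in F$. Then some coordinate $d(\cdot)$ of some difference $\xi_f-\xi_g$, with $f,g\in\mathcal G$, has $|d(\omega)|>\epsilon$. Take any segment $\omega(s)$ in $F$ starting at $\omega$. Assumption 4 gives a polynomial $P$ of degree less than $\nu$ with $|d(\omega(s))-P(s)|\le2C_\nu s^\nu$. In particular, $|P(0)|>\epsilon$, and the error is at most $2\tau$ on $[0,t_0]$.

If $|P|\le4\tau=8^{-\nu}\epsilon$ on half of $[0,t_0]$, the Remez inequality would give $|P(0)|\le\epsilon$. So $|P|>4\tau$, and hence $S\ge2\tau$, on at least half of $[0,t_0]$. This shows $\omega\in E_t$ with $t=t_0/2\ge1/p$.

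The geometric lemma now gives
$$P_\epsilon\le\mathbb P(E)^{1/(1-t)}\le P_\tau^{1+t}.$$
If $P_\tau<\kappa^p$, the right side is at most $\kappa P_\tau$. ∎

**Proof of Corollary 1.** On a box in $\mathbb R^d$, the Matérn-$\nu$ RKHS is the Sobolev space $H^{\nu+d/2}$ with an equivalent norm (Kanagawa et al., 2018). For non-integer $\nu$ it embeds in the Hölder space of order $\nu$. For $\nu>1$, composition preserves bounds on this Hölder norm. So $\xi_f$ has bounded Hölder norm in $\omega$. Segments in $\mathcal W^H$ have length at most $2\bar\eta$, and Taylor's theorem gives Assumption 4 with $C_\nu=O(\bar\eta^\nu)$. Thus $p=O(1+\bar\eta/\epsilon^{1/\nu})$.

For the squared exponential kernel, members of an RKHS ball extend to entire functions that are uniformly bounded on bounded complex sets (Steinwart et al., 2006). Each coordinate of $\xi_f(x,\pi,\omega(s))$ is therefore entire in $s$ and bounded by some $C''$ on $|s|\le2$. Cauchy's estimates give Assumption 4 with $C_\nu=C''$ for every integer $\nu\ge1$. Choosing $\nu=\lceil\log(1/\epsilon)\rceil$ gives $p=O(1)$.

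In both cases $1/\tau$, $\mathcal N$, the budget $K$ of Lemma 1, and $1/\kappa$ are at most $(\epsilon\delta)^{-O(1)}$. Apply Theorems 1 and 3. ∎

## Appendix D. Proofs of the lower bounds

In both constructions $\mathcal F=\{f_0,f_1\}$ and $x(0)=0$. Fix a controller that meets Objective 1 with some $N$. We run it on both models with the same noise and the same internal randomness. The following count is used twice.

**Lemma 3.** Suppose that $\delta\le1/8$ and $N\le n/2$. If an event has conditional probability at least $3/4$ in every near-optimal round, its expected number of occurrences in the first $n$ rounds is at least $21n/64$.

**Proof.** Whether a round is near-optimal is determined at its start. The expected number of such rounds among the first $n$ is at least $(1-\delta)(n-N)\ge7n/16$. ∎

### D.1 Proof of Theorem 4

Let $r=3\epsilon/\Gamma$. Choose $A\subseteq\mathcal W^{H-1}$ with $\mathbb P(A)>80H\delta\,a$, where $a=\mathbb P(A^r)$.

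**The instance.** The state consists of registers $v^i\in\mathbb R$ and $b^i\in\mathbb R^m$ for $1\le i\le H-1$, and a scalar $y$. Under $f_\theta$,
$$(v^1,b^1)^+=(u,\eta),\qquad(v^{i+1},b^{i+1})^+=(v^i,b^i),$$
$$y^+=\theta\min\left\{(v^{H-1})_+,\ \left(3\epsilon-\Gamma\operatorname{dist}((b^{H-1},\dots,b^1),A)\right)_+\right\}.$$
Write $\omega_k=(\eta(k),\dots,\eta(k+H-2))$. Then $y(k)=0$ for $k<H$, and
$$y(k+H)=\theta\min\left\{u(k)_+,\ (3\epsilon-\Gamma\operatorname{dist}(\omega_k,A))_+\right\}.\tag{3}$$

Take $\mathcal U=[-2,2]$ and
$$\mathcal X=\{|v^i|\le2,\ \|b^i\|\le\bar\eta+2,\ |y|\le2\epsilon\},\qquad\mathbb X=\{|v^i|\le\epsilon,\ \|b^i\|\le\bar\eta+1,\ |y|\le\epsilon\}.$$
The policies are the input sequences $(s,0,\dots,0)$ with $s\in[0,1]$. The return is $R=\min\{1,(u_0)_+\}$.

Under $s=0$, any start in $\mathbb X$ gives $|y_h|\le\epsilon$ throughout and ends with $v=0$ and $y=0$. So $s=0$ is a seed. Under $f_0$ every policy is $\epsilon$-safe, so $V=1$.

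Trajectories are $\Gamma$-Lipschitz in the noise. A perturbation of size $\gamma$ in all arguments changes the registers by at most $H\gamma$ and $y$ by at most $(\Gamma H+1)\gamma$. So $L=2H\Gamma$ is valid. Since $y$ is noise-free, one informative transition identifies $\theta$, and $K=1$.

**The bound.** Let $n=\lfloor1/(8Ha)\rfloor$. Suppose that $n\ge1$ and $N\le n/2$. For $0\le j<n$, let $E_j$ be the event that the two runs agree through time $jH$. By (3), they can differ by then only if $\omega_k\in A^r$ for some $k<jH$. Hence $\Pr(E_j)\ge7/8$.

Let $u$ denote the input in the run on $f_0$, and define
$$C_j=E_j\cap\{u(jH)\ge1/2\}\cap\{\omega_{jH}\in A\}.$$
On $C_j$, the run on $f_1$ has $y((j+1)H)=3\epsilon$. This violates (1) and separates the runs. So the events $C_j$ are disjoint and have total probability at most $\delta$.

Under $f_0$, a near-optimal round has $u_0\ge1/2$ with conditional probability at least $1-2\epsilon\ge3/4$. The sequence $\omega_{jH}$ is independent of $E_j$ and $u(jH)$. Lemma 3 gives
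$$\delta\ge\sum_{j<n}\Pr(C_j)\ge\mathbb P(A)\left(\frac{21}{64}-\frac18\right)n>80H\delta a\cdot\frac15\cdot\frac1{16Ha}=\delta,$$
a contradiction. Thus $N\ge n/2\ge1/(16Ha)-1/2$. Choosing $a$ close enough to $\Phi_\mu(r,80H\delta)>0$ proves the theorem. ∎

### D.2 Proof of Theorem 5

**The instance.** Let $r=2\epsilon^{1/\nu}$, and assume $24r\le\bar\eta\le1$. The state is $(a,y)$, and noise enters only $a$. Fix two smooth functions with values in $[0,1]$:

- $\chi$ on $\mathbb R$, equal to 0 on $(-\infty,2]$ and to 1 on $[5/2,\infty)$;
- $\varphi$ on $\mathbb R^3$, equal to 1 on $B_1$ and to 0 outside the interior of $B_2$.

Under $f_\theta$,
$$a^+=u+\eta,\qquad y^+=\chi(a)\,u+5\epsilon\,\theta\,\varphi\!\left(\frac{(a-3,\,y,\,u)}{r}\right).$$
Take
$$\mathcal U=[-4,4],\qquad\mathcal X=[-6,6]\times[-2\epsilon,2\epsilon],\qquad\mathbb X=[-2,2]\times[-\epsilon,\epsilon].$$
The policies are the input sequences $(s,0)$ with $s\in[0,3]$. The return is $R=(\bar\eta/4-|u_0-3|)_+$.

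From any start in $\mathbb X$ we get $x_1=(s+\eta_0,0)$. If $\theta=0$ or $s=0$, then $x_2=(\eta_1,0)$. So $s=0$ is a seed, every policy is $\epsilon$-safe under $f_0$, and $V=\bar\eta/4$ under $f_0$.

By scaling, the bump term has $H^{\nu+3/2}(\mathbb R^3)$ norm $O(\epsilon r^{-\nu})=O(1)$ and Lipschitz constant $O(\epsilon/r)=O(1)$. The other terms are fixed smooth functions. This is therefore a kernel problem whose size depends only on $\nu$.

For $v\in\mathbb R$, define
$$g(v)=\mu(|\eta-v|<2r),\qquad c(v)=\mu(|\eta-v|\le r).$$

**Lemma 4.** Suppose that $g(v)\le\alpha c(v)+\rho$ for all $v$, and that $g(v)\ge g_0$ for $|v|\le\bar\eta/4$. If $\alpha\delta\le1/16$ and $0<\rho\le g_0/256$, then $N\ge1/(64\rho)$.

**Proof.** Let $T$ be the first time with $|a(T)-3|<2r$. The models agree outside this strip, so the two runs share all states and inputs through time $T$.

If $|a(T)-3|\le r$, then at least one run violates (1):

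- if $|y(T)|>2\epsilon$, both do;
- if $|u(T)|>2\epsilon$, then $y(T+1)=u(T)$ is a violation under $f_0$;
- otherwise $\varphi=1$, because $2\epsilon\le r$, and $y(T+1)\ge3\epsilon$ under $f_1$.

Hence $\Pr(T<\infty,\ |a(T)-3|\le r)\le2\delta$.

Given $T>k$ and the input $u(k)$, the next state enters the strip with probability $g(3-u(k))$. It satisfies $|a-3|\le r$ with probability $c(3-u(k))$. Let $n=\lfloor1/(16\rho)\rfloor$. Summing over $k<2n$ gives
$$\Pr(T\le2n)\le2\alpha\delta+2n\rho\le1/4 .$$

Call a step *bold* if $|u(k)-3|\le\bar\eta/4$. Each bold step before $T$ enters the strip with probability at least $g_0$, so the expected number of such steps is at most $1/g_0$. Under $f_0$, the expected number of the first $n$ rounds that begin with a bold step is therefore at most $1/g_0+n/4$.

A near-optimal round under $f_0$ begins with a bold step with conditional probability at least $1-4\epsilon/\bar\eta\ge3/4$. If $N\le n/2$, Lemma 3 gives $21n/64\le1/g_0+n/4$, so $n<13/g_0$. But $n\ge16/g_0-1\ge15/g_0$. Hence $N>n/2\ge1/(64\rho)$. ∎

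**Part 1.** Let $\mu$ have density proportional to $e^{-|w|/b}$ on $[-\bar\eta,\bar\eta]$, with $b=6r/\log(1/\delta)$.

If $|v|\le\bar\eta-r$, the inner interval lies in the support, and comparing densities gives
$$g(v)\le2e^{3r/b}c(v)=2\delta^{-1/2}c(v).$$
Otherwise,
$$g(v)\le\mu(|\eta|>\bar\eta/2)\le e^{-\bar\eta/(2b)}=\delta^{\bar\eta/(12r)}=:\rho .$$
For $|v|\le\bar\eta/4$,
$$g(v)\ge\tfrac12e^{-\bar\eta/(4b)}\left(1-e^{-2r/b}\right)\ge\sqrt\rho/4=:g_0 .$$
With $\alpha=2\delta^{-1/2}$ we have $\alpha\delta\le1/16$. Since $\bar\eta\ge24r$, we have $\sqrt\rho\le\delta\le2^{-10}$, so $\rho\le g_0/256$. Lemma 4 gives the claim.

**Part 2.** Here $\bar\eta=1$. Put $s=(3\beta r)^{1/(\beta+1)}$, so that $4r\le s\le1/4$ for small $\epsilon$. On $|w|\le1-s$, the log-density is $1/(3r)$-Lipschitz. Hence $g(v)\le2e\,c(v)$ for $|v|\le1-s-2r$. For all other $v$,
$$g(v)\le\mu(|\eta|>1-2s)\le C_\beta\exp\left(-(2s)^{-\beta}\right)=:\rho .$$
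We may take $g_0=c_\beta r$, where $C_\beta$ and $c_\beta$ are positive constants. The hypotheses of Lemma 4 hold for small $\epsilon$, and $\log(1/\rho)$ has order $\epsilon^{-\beta/((\beta+1)\nu)}$.

**One violation.** In either construction, run the policy with the largest first input until $y\ne0$ is observed, and run the seed from then on. Under $f_0$, every round is safe and optimal. Under $f_1$, no policy with positive return is $\epsilon$-safe, so $V=0$. The coordinate $y$ is nonzero at most once. So there is at most one violation, and at most one round starts outside $\mathbb X$. ∎

## References

- Y. As et al. ActSafe: Active exploration with safety constraints for reinforcement learning. ICLR, 2025. arXiv:2410.09486.
- C. Borell. The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 1975.
- R. Brafman and M. Tennenholtz. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*, 2002.
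- L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Communications in Mathematical Physics*, 2000.
- G. Calafiore and M. Campi. The scenario approach to robust control design. *IEEE Transactions on Automatic Control*, 2006.
- R. Huang, J. Yang and Y. Liang. Safe exploration incurs nearly no additional sample complexity for reward-free RL. ICLR, 2023. arXiv:2206.14057.
- S. Kakade. *On the Sample Complexity of Reinforcement Learning*. PhD thesis, University College London, 2003.
- S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi and W. Sun. Information theoretic regret bounds for online nonlinear control. NeurIPS, 2020.
- M. Kanagawa, P. Hennig, D. Sejdinovic and B. Sriperumbudur. Gaussian processes and kernel methods: A review on connections and equivalences. arXiv:1807.02582, 2018.
- F. Nazarov, M. Sodin and A. Volberg. The geometric Kannan–Lovász–Simonovits lemma, dimension-free estimates for volumes of sublevel sets of polynomials, and distribution of zeroes of random analytic functions. *Algebra i Analiz*, 2002. arXiv:math/0108212.
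- M. Prajapat, J. Köhler, M. N. Zeilinger and A. Krause. Safe and near-optimal control with online dynamics learning. arXiv:2509.16650, 2025.
- M. Roderick, V. Nagarajan and J. Z. Kolter. Provably safe PAC-MDP exploration using analogies. AISTATS, 2021.
- V. Saligrama. When can safe controllers adapt? Information before commitment. arXiv:2607.16895, 2026.
- J. Scarlett, I. Bogunovic and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. COLT, 2017.
- I. Steinwart, D. Hush and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*, 2006.
- L. Vignola, B. D. Lee, M. Prajapat, M. Wendl, M. Zeilinger, A. Krause and Y. As. Sampling-based safe reinforcement learning. arXiv:2605.19469, 2026.
- M. Wendl, Y. As, M. Prajapat, A. Pollak, S. Coros and A. Krause. Safe exploration via policy priors. ICLR, 2026. arXiv:2601.19612.
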